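# Policy Dominance under Risk and Static Knightian Uncertainty Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov decision processes with set-valued transitions (MDPSTs) combine probabilistic and nondeterministic planning, and their minimax policies come from a simple Bellman equation. We study the other classical criteria: maximality, E-admissibility (with mixtures of models allowed), admissibility and minimax regret. Our models are finite, discounted and fully observable, and competing policies may depend on the history. When the unknown probabilities stay fixed over time, we: (1) show that comparing policies in an MDPST simulates exactly the minimax problem over an arbitrary polytope of transition tables; (2) prove that each of these criteria is undecidable for a given stationary policy, already on a fixed MDPST in which only the costs vary; and (3) prove that, for a fixed discount factor, approximating minimax regret to a precision given in binary is EXP-complete. When the probabilities may change with the history, we (4) decide maximality and E-admissibility of a stationary policy with one minimax computation and at most one linear program per state.

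## 1 Introduction

A planner who faces Knightian uncertainty holds a set of probability models, and must choose a criterion to compare policies. Trevizan *et al.* [2007] introduced MDPSTs for this situation and solved them under the minimax criterion. They left other criteria, naming maximality and E-admissibility, for future work. These criteria address a basic question: given a policy, is there another one that is better whatever the unknown probabilities are?

We show that no algorithm answers this question when the unknown probabilities are fixed and the competing policy may use its observations. The conclusion does not depend on how ties are treated. Every criterion that rejects strictly dominated policies, and accepts those that are uniquely optimal for some prior, is undecidable.

Criteria based on partial preferences are surveyed by Troffaes [2007]. Algorithms for finite-horizon problems were given by Harmanec [2002] and Kikuti *et al.* [2011]. NP-hardness is known for minimax regret with uncertain rewards [Xu and Mannor, 2009] and for robust improvement over a baseline policy [Petrik *et al.*, 2016]. The classical undecidability results in probabilistic planning rely on a hidden state [Madani *et al.*, 2003].

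The closest work is that of Suilen and Pérez [2026]. They show that the minimax problem is polynomial for polytopic uncertainty that is *rectangular*, that is, separate for each state-action pair. They also show that deciding whether the minimax value is at least a threshold is undecidable when uncertainty is coupled across states. Two obstacles separate this result from ours. First, MDPSTs are rectangular. We prove that rectangularity gives no protection once two policies are compared: an MDPST can then simulate any polytopic coupling exactly. Second, maximality concerns a strict inequality, which requires a different reduction.

Section 2 defines the criteria. Section 3 studies coupled problems, and Section 4 simulates them by MDPSTs. Section 5 derives undecidability. Section 6 determines the complexity of approximation, and gives an efficient test for probabilities that may change over time. Section 7 concludes.

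## 2 Background

### 2.1 Set-valued transitions

An MDPST consists of:

**M1** a finite state space $\mathcal S$ and an initial state $s_0$;

**M2** finite nonempty action sets $\mathcal A(s)$;

**M3** for each $s$ and $a\in\mathcal A(s)$, a family $\mathbf F(s,a)$ of nonempty *reachable sets* $k\subseteq\mathcal S$, with positive masses $m(k|s,a)$ that sum to one;

**M4** positive costs $C(s,a)$ and a discount factor $0<\gamma<1$.

All data are rational. Adding a constant to all costs does not affect comparisons between policies. We therefore work with rewards $r(s,a)$ of either sign, and recover costs as a large constant minus the reward.

The credal set $\mathcal K_s(a)$ contains the distributions $\sum_k m(k|s,a)\,q_k$, where $q_k$ is any distribution on $k$. An *environment* $P$ assigns a distribution of the next state to each history and action. An MDPST has two readings:

- **Static:** one element of each $\mathcal K_s(a)$ is chosen, and is used at every visit to $(s,a)$. The planner is not told which.
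- **Dynamic:** the element of $\mathcal K_s(a)$ may depend on the history.

Policies may be randomized and history-dependent. A *stationary* policy is a map from states to actions. We write $V_P(\pi)$ for the expected discounted reward from $s_0$. Both readings have the same minimax value [Iyengar, 2005; Nilim and El Ghaoui, 2005]. By Trevizan *et al.* [2007], it solves

$$V^*(s)=\max_{a\in\mathcal A(s)}\Big\{r(s,a)+\gamma\sum_{k\in\mathbf F(s,a)}m(k|s,a)\min_{s'\in k}V^*(s')\Big\}.\tag{1}$$

### 2.2 Varieties of criteria

Define the *improvement margin* of $\pi$ by

$$\operatorname{imp}(\pi)=\max_{\pi'}\min_P\,[V_P(\pi')-V_P(\pi)]\ \ge 0.$$

A *prior* is a probability measure on environments. A policy $\pi$ is:

- **maximal** [Walley, 1991] if $\operatorname{imp}(\pi)=0$, and *strictly dominated* otherwise;
- **E-admissible** [Levi, 1980] if it maximizes $\mathbb E_\mu V_P$ for some prior $\mu$;
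- **admissible** if no policy is at least as good for every $P$ and better for some $P$;
- **uniquely optimal** for $\mu$ if it maximizes $\mathbb E_\mu V_P$, and every other maximizer has the same value as $\pi$ for every $P$.

A uniquely optimal policy is admissible, and an admissible policy is maximal. The *regret* of $\pi$ is $\max_P[\max_{\pi'}V_P(\pi')-V_P(\pi)]$. Its minimum over $\pi$ is the *minimax regret*.

**Example 1** *Two clinics offer the same experimental drug, and one charges slightly more. Both actions lead to the same state, where the drug leads nondeterministically to recovery or to a stroke. Under the static reading, choosing the expensive clinic is strictly dominated. Under the dynamic reading it is maximal, because the effect of the drug may depend on the earlier choice.*

We use the static reading everywhere except in Theorem 8. The following form of the minimax theorem is standard.

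**Proposition 1** *Let $\Omega$ be a compact set of environments, in the product topology, and let $b$ be continuous on $\Omega$. Then*

$$\max_\pi\min_{P\in\Omega}[V_P(\pi)-b(P)]=\min_\mu\max_\pi\mathbb E_\mu[V_P(\pi)-b(P)],$$

*where $\mu$ ranges over priors on $\Omega$, and all extrema are attained. The same holds if the first action is prescribed.*

**Proof** Represent a policy by its *realization plan*: for each history followed by an action, record the product of the policy's own action probabilities. These plans form a compact convex set. The value is affine in the plan. It is jointly continuous in the plan and in $P$, because discounted tails are uniformly small. Apply the theorem of Sion [1958]. □

Taking $b(P)=V_P(\pi)$ shows that maximality and E-admissibility coincide. Realization plans also show that a mixture of policies is equivalent to a policy.

## 3 Coupled problems

In an MDPST, an unknown probability belongs to a single state-action pair. We first study problems without this restriction. A *coupled problem* $R$ is given by rational data:

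**C1** a finite state set $X$, an initial state $x_0$, finite action sets, rewards $r(x,a)\in[-1,1]$, and a discount factor $\beta$;

**C2** finitely many *dice*, where die $e$ has its own finite set $O_e$ of *faces* and a fixed unknown distribution $(\lambda_o)_{o\in O_e}$;

**C3** for each $(x,a)$, a die $e(x,a)$ and a known distribution $\theta_o(\cdot|x,a)$ for each of its faces.

The planner observes states only, and the transition probabilities are

$$\theta_\lambda(y|x,a)=\sum_{o\in O_{e(x,a)}}\lambda_o\,\theta_o(y|x,a).$$

A single die already describes any rational polytope of transition tables, with one face per vertex. Write $W_\lambda(\rho)$ for the value of a policy $\rho$, and put $\operatorname{val}(R)=\max_\rho\min_\lambda W_\lambda(\rho)$.

**Proposition 2** *Let $Y_+$ and $Y_-$ be disjoint recursively enumerable sets, and let $\beta\in(0,1)$ be rational. There is a computable sequence of coupled problems $R_i$ with discount $\beta$, differing only in their rewards, such that $\operatorname{val}(R_i)$ is positive for $i\in Y_+$, negative for $i\in Y_-$, and zero otherwise.*

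**Proof** Every recursively enumerable set has the form $\{i:\exists n\in\mathbb N^d,\ F(i,n)=0\}$ for an integer polynomial $F$ [Matiyasevich, 1993]. Choose such polynomials for $Y_+$ and $Y_-$ with a common $d$. Let $D$ bound the degree of their squares in each coordinate of $n$.

For a polynomial $F(n)$ within these bounds we build two problems, in which only the rewards depend on $F$. In each, transition probabilities are affine in a parameter that ranges over a rational polytope, so one die suffices. The bound on rewards is restored at the end by scaling. We use multi-index notation.

Both problems use *tests*. A test $(\mathbf v,g)$, with $\mathbf v\in[0,1]^d$, is a state with three kinds of action. The planner may quit with reward zero. She may toss coin $l$, staying with probability $v_l$ and otherwise ending with no reward. Or she may cash in, which has value $g$ and involves no further choices. Decisions are needed only while all tosses succeed, so the values attainable from a test are exactly

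$$\sum_n c_n\beta^{|n|}\mathbf v^n g,\qquad c_n\ge0,\quad\sum_n c_n\le1.\tag{2}$$

*First problem: the value is nonnegative, and is positive exactly when $F$ has a root.* We use bets to force an invariant measure, a device that also appears in the study of correlated equilibria [Stein *et al.*, 2011].

The parameter is $(\sigma,\mathbf x,\mathbf y)$, where $\sigma$ is a distribution on pairs $(\mathbf b,t)\in\{0,1\}^d\times\{0,1\}$. It ranges over the convex hull of the points such that $\sigma$ is concentrated on one pair $(\mathbf b,t)$, $\mathbf x\in[0,1]^d$, and

$$\mathbf y=\mathbf x\ \text{ if }t=0,\qquad \mathbf y=(\mathbf x+\mathbf b)/2\ \text{ if }t=1.\tag{3}$$

By partial fractions in each coordinate, there is a rational polynomial $g_F$, of degree at most $D$ in each variable, such that

$$\int_{[0,1]^d}\mathbf x^n g_F(\mathbf x)\,d\mathbf x=\frac{1-F(n)^2}{\prod_{l=1}^d\prod_{k=0}^D(n_l+k+1)}\quad\text{for all }n.\tag{4}$$

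At the initial state the planner chooses one of these tests:

1. $(\mathbf x,\ 1-\sum_{\mathbf b,t}\sigma_{\mathbf b,t}^2)$;
2. $(\mathbf x,\ \sigma_{\mathbf b,t}-2^{-d-1})$, for any $(\mathbf b,t)$;
3. $(\mathbf y,\ \pm\sum_{\mathbf b}(\sigma_{\mathbf b,1}-\sigma_{\mathbf b,0}))$;
4. $(\mathbf x,\ g_F(\mathbf x))$.

Cashing in starts a fixed tree that samples $\sigma$ twice and tosses each coin of $\mathbf x$ exactly $D$ times. Every monomial needed is the probability of a set of leaves, so suitable leaf rewards produce $g$.

Quitting gives value zero. By Proposition 1, the value equals zero exactly when some prior satisfies $\mathbb E[\mathbf v^n g]\le0$ for all tests and all $n$.

Consider such a prior. Test 1 with $n=0$ makes $\sigma$ a point mass almost surely. Hence (3) holds almost surely, because the generating points with a given $(\mathbf b,t)$ form a convex set. The payoffs of the tests of type 2 sum to zero, so all their inequalities are equalities:

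$$\mathbb E[\mathbf x^n\sigma_{\mathbf b,t}]=2^{-d-1}\,\mathbb E[\mathbf x^n].$$

The tests of type 3 now give

$$\mathbb E[\mathbf x^n]=2^{-d}\sum_{\mathbf b}\mathbb E\big[((\mathbf x+\mathbf b)/2)^n\big].$$

The right side is $2^{-|n|}\mathbb E[\mathbf x^n]$ plus a combination of moments of lower degree. These equations therefore determine all moments, and the uniform distribution satisfies them. By (4), test 4 then says that $F(n)^2\ge1$ for all $n$.

Conversely, suppose that $F$ has no root. Take $\mathbf x$ and $(\mathbf b,t)$ independent and uniform, and define $\mathbf y$ by (3). This prior satisfies all the inequalities.

*Second problem: the value is nonpositive, and is negative exactly when $F$ has a root.* Here we adapt the idea of Suilen and Pérez [2026] of forcing a policy to match prescribed values. The parameter is $(\mathbf x,y)\in[0,1]^{d+1}$. Compute a rational $\alpha>0$ with $\alpha\sum_n(F(n)^2+1)2^{-|n|}\le1$, and put

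$$G(\mathbf x)=\alpha\sum_n(F(n)^2-1)(\beta/2)^{|n|}\mathbf x^n.$$

The initial state leads with equal probabilities to the test $(\mathbf x,2y-1)$ and to a process without choices whose value is $-(2y-1)G(\mathbf x)$.

To build that process, use a state that stays with probability $x_l/2$, advances with probability $1/2$, and otherwise ends. It multiplies the subsequent value by $(\beta/2)/(1-\beta x_l/2)$. A chain with $k_l+1$ such states for each $l$ gives a positive constant times

$$\sum_n\prod_l\binom{n_l+k_l}{k_l}(\beta/2)^{|n|}\mathbf x^n.$$

For $k\in\{0,\dots,D\}^d$, these products of binomials span the polynomials of degree at most $D$ in each variable. So it suffices to choose $k$ uniformly, run its chain, toss a coin of bias $y$, and pay plus or minus a suitable coefficient.

By (2), the worst-case value of a policy is

$$-\frac\beta2\max_{\mathbf x}\Big|\sum_n c_n\beta^{|n|}\mathbf x^n-G(\mathbf x)\Big|.$$

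It is zero exactly when $c_n=\alpha(F(n)^2-1)2^{-|n|}$ for all $n$. These coefficients are feasible exactly when $F$ has no root. Since an optimal policy exists, the value is negative otherwise.

Finally, let $R_i$ start with a fair choice between the first problem for $Y_+$ and the second problem for $Y_-$, with separate dice. Its value is $\beta/2$ times the sum of the two values. □

## 4 MDPSTs and coupled problems

We now remove the coupling. The intuition is as follows. Give each pair $(x,a)$ a die of its own, and let the planner insure herself by side bets against any discrepancy between that die and $\theta_\lambda(\cdot|x,a)$.

The difficulty is that a planner who places these bets visits the same states as one who plays $R$, and could use what she learns to play $R$ better. We separate the roles by hidden bits, called *keys*. Each role has actions that carry a toll unless its key equals one, and entering a role reveals only its own key. The reference policy makes it costly for nature to misreport keys. The use of side bets on correlated signals is reminiscent of Crémer and McLean [1988].

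**Theorem 3** *Given a coupled problem $R$ and a rational $\gamma$ with $\beta<\gamma^3<1$, one can construct in polynomial time an MDPST $M(R)$ with discount $\gamma$, and a rational $c>0$, as follows. The initial state has two actions,* keep *and* switch*, and no choices follow* keep*. If $\pi$ plays* keep*, then under the static reading*

$$\max_{\pi'\text{ starting with switch}}\ \min_P\,[V_P(\pi')-V_P(\pi)]=c\cdot\operatorname{val}(R).\tag{5}$$

*If $\operatorname{val}(R)=0$, then $\pi$ is not admissible. The rewards of $R$ affect only the rewards of $M(R)$.*

**Proof** We give the construction, and then prove the two inequalities in (5).

*Construction.* Let $E$ contain the dice of $R$ and a new die $(x,a)$ for each state-action pair, with faces $(x,a,y)$ for $y\in X$. Write $z_o$ for the probability of face $o$, and $\lambda$ for the part of $z$ on the original dice.

Let $J$ be the set of indices $j=(x,a,y,\pm)$. Define $f_j(o)=\pm\theta_o(y|x,a)$ on the faces of $e(x,a)$, $f_j(o)=\mp1$ on the face $(x,a,y)$, and $f_j(o)=0$ elsewhere. Then

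$$\ell_j(z):=\frac1{|E|}\sum_o z_of_j(o)=\pm\frac{\theta_\lambda(y|x,a)-z_{(x,a,y)}}{|E|},\qquad \sum_{j\in J}\ell_j=0.$$

The set of keys is $U=\{0\}\cup J$. Put

$$q=\frac{\beta}{\gamma^3},\quad L=\frac{\gamma(1-\gamma)}4,\quad \omega=\frac{\gamma^3}{16},\quad w=\frac{\gamma}{|U|+1},\quad N=\frac{|E|}{\gamma^3(1-q)^2},$$

$$\varepsilon=\min\Big\{\omega,\ \frac{(1-\gamma)^2L}{3},\ \frac{\gamma}{5|U|N}\Big\},\qquad c=\frac{w\omega\varepsilon^3}{2}.$$

The state *end* is absorbing, with reward zero. The state *win* pays $1/\gamma$ and moves to *end*. Each of the following states has one action, with reward zero and a single reachable set:

- each die $e\in E$, whose reachable set is its set of faces;
- each *door* $D_u$, $u\in U$, with reachable set $\{\mathit{In}_u,\mathit{Out}_u\}$;
- each *ticket* $T_u^+$ and $T_u^-$, $u\in U$, with reachable set $\{\mathit{win},\mathit{end}\}$.

Let $p_u$ be the probability of $\mathit{In}_u$. Let $t_u^\pm$ be the winning probability of $T_u^\pm$, which is also its value. An environment is a tuple $P=(z,p,t^+,t^-)$.

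All other actions are purely probabilistic. The expression $r+\sum_s w_s\langle s\rangle$ denotes the action that pays $r$, moves to $s$ with probability $w_s/\gamma$, and otherwise moves to *end*. Its value is obtained by replacing each $\langle s\rangle$ with the value of $s$. In every action below the weights are nonnegative and sum to at most $\gamma$.

There are three more states: the initial state (the *root*), a *hub* $H$, and a state $o_0$. We say that $o_0$ *represents* $x_0$, and that a face $(x,a,y)$ represents $y$.

**A1** At the root,
$$\textit{keep}=\frac{w\gamma^2}{4}\sum_u\big(\langle T_u^+\rangle+\langle T_u^-\rangle-1\big),\qquad \textit{switch}=w\langle H\rangle+w\sum_u\langle D_u\rangle.$$

**A2** At $\mathit{Out}_u$, the only action is $\frac\gamma2\langle T_u^+\rangle$.

**A3** At $\mathit{In}_0$, the only action is $\frac\gamma2\langle T_0^-\rangle+\frac\omega\gamma(\langle o_0\rangle-L)$.

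**A4** At $\mathit{In}_j$, $j\in J$, the only action is $\frac\gamma2\langle T_j^-\rangle+\frac\omega\gamma\big(\frac1{\gamma|E|}\sum_e\langle e\rangle-L\big)$.

**A5** At $H$, the planner may *stop* with reward zero, *roll* a die by $\gamma\langle e\rangle$, *buy a door* $j\in J$ by $\gamma\langle D_j\rangle$, or *buy a ticket* by $\varepsilon(\langle T_u^\pm\rangle-\frac12)$.

**A6** At each face $o$, she may *return* by $\gamma\langle H\rangle$. For each $j\in J$ she also has the action *labelled* $j$:
$$L+\varepsilon^2f_j(o)+4L(\langle T_j^+\rangle-1).$$

**A7** At each state that represents $x$, she has for each action $a$ of $R$ at $x$ an action *labelled* $0$:
$$(1-\beta)L+\varepsilon^3r(x,a)+4L(\langle T_0^+\rangle-1)+\frac\beta\gamma\langle(x,a)\rangle.$$

The terms with coefficient $4L$ are the tolls. The rewards of $R$ occur only in A7.

*Upper bound.* Fix $\lambda$ and put $z_{(x,a,y)}=\theta_\lambda(y|x,a)$, so that every $\ell_j$ vanishes. Draw independent fair bits $\kappa_u$ and set

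$$p_u=t_u^+=\kappa_u,\qquad t_u^-=1-\kappa_u.$$

Then *keep* has value zero, and the tickets in A2–A4 never win.

After *switch*, decisions are made only at $H$, at $o_0$ and at faces. A history that reaches such a state has visited no ticket and no $\mathit{Out}_u$. Let $I$ be the set of doors it has passed. Given this history, the keys in $I$ equal one, and the others are still independent and fair. Averaging over $\kappa$ thus gives a finite decision problem on pairs $(s,I)$. Let $\Phi(s,I)$ be its optimal value.

Put $\varphi(s,I)=L$ if $I\ne\emptyset$, and $\varphi(s,\emptyset)=0$. Omit the terms containing $\varepsilon$, and evaluate each action with continuation $\varphi$ at the next decision. The result is:

- at most $\gamma\varphi(s,I)$ for stopping, rolling, returning or buying;
- $L$ for an action labelled $u\in I$;
- at most $L-2L=-L$ for an action labelled $u\notin I$.

In particular, buying a door gives zero, because the fee in A4 cancels the continuation $L$.

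Each result is at most $\varphi(s,I)$. The omitted terms contribute at most $\varepsilon$ per decision, and the next decision has total discounted weight at most $\gamma$. Put $\varepsilon'=\varepsilon/(1-\gamma)$. Then $\Phi\le\varphi+\varepsilon'$, and the optimal value of each action exceeds the bound in the list by at most $\varepsilon'$. Our choice of $\varepsilon$ ensures

$$\gamma L+\varepsilon'<L-\varepsilon'.\tag{6}$$

At a face with $I=\{j\}$, the action labelled $j$ is worth $L+\varepsilon^2f_j(o)\ge L-\varepsilon'$. By (6) it is optimal. Hence door $j$, reached with $I=\emptyset$, has optimal value $\frac\omega2\varepsilon^2\ell_j=0$.

With $I=\emptyset$, stopping and buying are therefore worth zero, and labelled actions have negative value. Rolling and returning pay nothing and preserve $I$. It follows that $\Phi(H,\emptyset)=0$.

It remains to consider the branch through $D_0$, which reaches $o_0$ with $I=\{0\}$. Modify a given policy $\pi'$ on this branch: at its first action that is not labelled $0$, start following a fixed policy of $R$ through the actions A7 instead. This continuation is worth at least $L-\varepsilon^3/(1-\beta)\ge L-\varepsilon'$. By (6), the modification does not decrease the value, for any $\lambda$.

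The modified behavior is a policy $\rho$ of $R$ that does not depend on $\lambda$. Its value from $o_0$ is $L+\varepsilon^3W_\lambda(\rho)$. Thus

$$\mathbb E_\kappa[V_P(\pi')-V_P(\pi)]\le c\,W_\lambda(\rho)\quad\text{for every }\lambda.$$

Minimizing over $\lambda$ proves "$\le$" in (5).

*Lower bound.* Fix a policy $\rho$ of $R$, and let $P$ be arbitrary. Define

$$\Delta_u=p_u(1-t_u^++t_u^-)+(1-p_u)(1-t_u^-+t_u^+),\qquad \Delta=\sum_u\Delta_u.$$

Each $\Delta_u$ is the sum of the four nonnegative terms $p_u(1-t_u^+)$, $p_ut_u^-$, $(1-p_u)(1-t_u^-)$ and $(1-p_u)t_u^+$. Hence

$$p_u(1-t_u^+)\le\Delta_u,\qquad|t_u^+-p_u|\le\Delta_u,\qquad|t_u^--(1-p_u)|\le\Delta_u.\tag{7}$$

We construct a policy $\pi'$, independent of $P$ and starting with *switch*, such that

$$V_P(\pi')-V_P(\pi)\ge c\,W_\lambda(\rho)+\frac{w\gamma^2}{8}\Delta\quad\text{for all }P.\tag{8}$$

For an optimal $\rho$, this proves "$\ge$" in (5). It also proves the assertion on admissibility, since $\Delta>0$ for some $P$.

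After door $0$, the policy follows $\rho$ through the actions A7. After door $j$, it takes the action labelled $j$. Let $\widetilde W(z)$ be the value of $\rho$ in $R$ when the transition probabilities are $z_{(x,a,y)}$. Put $G_0=\varepsilon^3\widetilde W$ and $G_j=\varepsilon^2\ell_j$. Since $4L/(1-\beta)\le1$, the first bound in (7) controls the tolls. The value $d_u$ of door $u$ therefore satisfies

$$d_u\ge\frac{\gamma^2}{2}\big[p_ut_u^-+(1-p_u)t_u^+\big]+\omega p_uG_u-\omega\Delta_u.\tag{9}$$

We have the identity $\Delta_u=2[p_ut_u^-+(1-p_u)t_u^+]+1-t_u^+-t_u^-$. If $V_H$ is the value obtained at the hub, A1 and (9) give

$$\frac{V_P(\pi')-V_P(\pi)}{w}\ge V_H+\omega\sum_up_uG_u+\Big(\frac{\gamma^2}4-\omega\Big)\Delta.\tag{10}$$

We now choose the behavior at the hub. Rolling a die and returning takes three steps and pays nothing. Call a function $h(z)$ *estimable with bound $K$* if some randomized procedure rolls dice an almost surely finite number $\tau$ of times, and outputs $Y\in[-K,K]$ with

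$$\mathbb E_z[\gamma^{3\tau}Y]=h(z)\quad\text{for all }z.$$

Call it *positively* estimable if also $Y\ge0$. Running two procedures in turn estimates the product of their functions, and the bounds multiply. Splitting $Y$ into positive and negative parts writes an estimable function as a difference of two positively estimable ones, with the same bound.

We need three estimates.

1. The function $\ell_j$ is estimable with bound $\gamma^{-3}$: roll a uniformly chosen die and output $f_j(o)/\gamma^3$.

2. The function $\widetilde W$ is estimable with bound $1/(1-q)$. Choose $n\ge0$ with probability $(1-q)q^n$. Simulate $n$ transitions under $\rho$ with the new dice, and output $r(x_n,a_n)/(1-q)$.

3. There are positively estimable functions $h_j$, with bound $|E|/(1-q)^2$, such that
$$W_\lambda(\rho)-\widetilde W=\sum_{j\in J}h_j\ell_j.\tag{11}$$

For the third estimate we change one transition at a time, as in the simulation lemma of Kearns and Singh [2002]. Let $\mathbb E_{i,y}$ refer to the process under $\rho$ in which transitions before the $i$th follow the new dice, the $i$th goes to $y$, and later ones follow $\theta_\lambda$. Telescoping gives

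$$W_\lambda(\rho)-\widetilde W=\sum_{x,a,y}\ell_{(x,a,y,+)}\ |E|\sum_{n\ge1}\beta^n\sum_{i=1}^n\mathbb E_{i,y}\big[\mathbf 1\{(x_{i-1},a_{i-1})=(x,a)\}\,r(x_n,a_n)\big].$$

To estimate the coefficient of $\ell_{(x,a,y,+)}$, choose a pair $1\le i\le n$ with probability $(1-q)^2q^{n-1}$. Simulate the process with $n-1$ rolls. A transition under $\theta_\lambda$ needs one roll of an original die, followed by private randomization. Output the bracketed quantity multiplied by $\beta|E|/(1-q)^2$. Assigning the positive and negative parts to the two signs of $j$ yields (11).

Thus $\ell_j$, $\widetilde W$, $h_j$ and $h_j\ell_j$ are all estimable with bound $N$.

Assign the *nominal value* $\gamma\omega\varepsilon^2p_j\ell_j$ to buying door $j$, and $\pm\varepsilon(p_u-\frac12)$ to buying $T_u^\pm$. By (7), (9) and $\varepsilon\le\omega$, every purchase is worth at least its nominal value minus $\omega\Delta$. Consider

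$$\Psi=\omega\varepsilon^3\sum_jh_jp_j\ell_j-\omega\varepsilon^3\sum_jh_j\ell_j\big(p_j-\tfrac12\big)-\omega\sum_uG_u\big(p_u-\tfrac12\big).$$

This is a combination of nominal values. The doors have coefficients $\varepsilon h_j/\gamma$. The tickets $T^+$ have coefficients $-\omega\varepsilon^2h_j\ell_j$ and $-\omega G_u/\varepsilon$. Split the ticket coefficients into positive and negative parts, and move the negative parts to the tickets $T^-$. Then $\Psi$ has at most $5|U|$ terms, and each coefficient is positively estimable with bound $K=\varepsilon N/\gamma\le1/(5|U|)$.

At the hub, the planner selects each term with probability $K$, and stops with the remaining probability. She runs the procedure for the selected coefficient. She then makes the corresponding purchase with probability $Y/K$, and otherwise stops. The discounted probability of the purchase is exactly the coefficient. At most one purchase is made, so

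$$V_H\ge\Psi-\omega\Delta.$$

By (11) and $\sum_uG_u=\varepsilon^3\widetilde W$,

$$\Psi=\frac{\omega\varepsilon^3}{2}W_\lambda(\rho)-\omega\sum_up_uG_u.$$

Substituting in (10), and using $2\omega\le\gamma^2/8$, gives (8). □

Every policy of $M(R)$ is equivalent to a mixture of $\pi$ and a policy that starts with *switch*. Consequently

$$\operatorname{imp}(\pi)=c\cdot\max\{0,\operatorname{val}(R)\}.\tag{12}$$

The same quantity can be read from the minimax regret.

**Proposition 4** *Adding a constant number of states to $M(R)$ gives, in polynomial time, an MDPST and a rational $B$ such that $\pi$ has regret $B$ and the minimax regret is $B-c\max\{0,\operatorname{val}(R)\}$.*

**Proof** Let $B>0$ bound all differences of values in $M(R)$. Add $\frac\gamma2\langle Z\rangle$ to *keep*, where $Z$ is a new state; the weights still sum to at most $\gamma$. At $Z$ the planner may abstain, as $\pi$ does, or take one of two gambles. Gamble $i$ leads to a nondeterministic choice between a gain and an equal loss. Scale these so that the gamble contributes $B(2y_i-1)$ at the root, where $y_i$ is the unknown probability of the gain.

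The optimal value for $P$ is at most $V_P(\pi)+B$, with equality if some $y_i=1$. Given $\pi'$, let $\pi''$ be the same policy except that it abstains. Averaging over $(y_1,y_2)=(1,0)$ and $(0,1)$ shows that the regret of $\pi'$ is at least

$$B-\min_P[V_P(\pi'')-V_P(\pi)].$$

Equality holds when $\pi'=\pi''$. Now apply (12). □

## 5 Undecidability of policy dominance

**Theorem 5** *Fix rationals $\gamma\in(0,1)$ and $\eta\in(0,1]$. There are an MDPST with discount $\gamma$, a stationary policy $\pi$, and a computable sequence of positive cost functions $C_i$ with the following properties. Every action puts mass at most $\eta$ on reachable sets with more than one state. Under the static reading, with costs $C_i$:*

*(a) if the $i$th Turing machine halts with output $0$, then $\pi$ is strictly dominated by a deterministic policy that follows $\pi$ after finitely many steps;*

*(b) if it halts with another output, then $\pi$ is uniquely optimal for some prior;*

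*(c) if it does not halt, then $\pi$ is maximal but not admissible.*

**Proof** Let $Y_+$ and $Y_-$ be the sets of machines in cases (a) and (b). Put $\gamma_0=\eta\gamma$ and $\beta=\gamma_0^3/2$. Take $R_i$ from Proposition 2, and form $M(R_i)$ with discount $\gamma_0$. These MDPSTs differ only in their rewards. Let $\pi$ be a stationary policy that plays *keep*.

In case (a), $\pi$ is strictly dominated by (12). Case (c) follows from (12) and the admissibility assertion of Theorem 3. In case (b), the value in (5) is negative. Proposition 1 then gives a prior under which every policy that starts with *switch* is strictly worse than $\pi$. No choices follow *keep*, so $\pi$ is uniquely optimal.

To remove randomization in case (a), add two states $s_0,s_1$ with reward zero, and start at $s_0$. Each moves to $s_0$, $s_1$ or the root with probability $1/3$. This prefix is independent of $P$. It multiplies the set of attainable value functions by a positive constant, and so preserves all three cases.

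Take a strictly dominating policy of $M(R_i)$. It remains strictly dominating if it reverts to $\pi$ after sufficiently many steps. It is then a mixture of finitely many deterministic policies. For large $n$, the weights can be rounded to multiples of $2^{-n}$ without losing strict dominance. If the root is reached after exactly $n+1$ steps, the $n$ intermediate states are uniform bits; use them to select a member of the mixture. Otherwise follow $\pi$. The advantage of this deterministic policy is a positive multiple of the advantage of the mixture.

Finally, multiply all masses by $\eta$, give the remaining mass to $\{\mathit{end}\}$, and replace $\gamma_0$ by $\gamma$. All values are unchanged. Convert the rewards to positive costs. □

**Corollary 6** *Fix a rational discount factor and use the static reading. Each of the following holds for a fixed MDPST and a fixed stationary policy $\pi$, with the costs as input.*

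1. *Maximality and E-admissibility of $\pi$ are co-r.e.-complete.*
2. *Every property that holds when $\pi$ is uniquely optimal for some prior, and fails when a deterministic finite-memory policy strictly dominates $\pi$, is undecidable. Admissibility is such a property.*
3. *It is undecidable whether $\pi$ attains the minimax regret.*

**Proof** The set $Y_+$ is r.e.-complete, which gives hardness in item 1. For membership, $\pi$ is strictly dominated exactly when, for some $T$, it is strictly dominated by a policy that follows $\pi$ after $T$ steps. For each $T$ this is a sentence in the first-order theory of the reals, which is decidable [Tarski, 1951].

Item 2 holds because no decidable set separates $Y_+$ from $Y_-$. For item 3, apply Proposition 4 to the problems $R_i$. □

The credal sets of Theorem 5 are described by intervals on individual transition probabilities. The theorem therefore also holds for bounded-parameter MDPs [Givan *et al.*, 2000].

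## 6 Algorithms beyond minimax

Two relaxations restore decidability. The first is to accept an additive error, although this still requires superpolynomial time.

**Theorem 7** *Fix a rational discount factor and use the static reading. Given an MDPST, a stationary policy $\pi$ and an error bound in binary, both $\operatorname{imp}(\pi)$ and the minimax regret can be approximated within that bound in exponential time. Both tasks are EXP-hard.*

**Proof** For the upper bound, truncate the horizon after polynomially many steps. Values are Lipschitz in the transition table, uniformly over policies. We may therefore restrict $P$ to a grid of exponential size, obtained by rounding each distribution $q_k$. Each task becomes a linear program of exponential size in the realization plan, with one constraint per grid point.

For hardness we use the following theorem of Kalai *et al.* [2014]. Every language in EXP has a polynomial-time verifier that, from its input and a random string $q_0$, sends queries $q_1,\dots,q_k$ to polynomially many provers and receives answers $a_1,\dots,a_k$. Members are accepted with probability one for suitable provers, each of whom sees only her own query. Nonmembers are accepted with probability at most $1/2$ under every $\delta$-no-signaling strategy, for some $\delta=2^{-\mathrm{poly}}$. Such a strategy assigns a distribution of answers to each tuple of queries. Whenever two tuples agree on a set $S$ of provers, the distributions of the answers $a_S$ must be within total variation distance $\delta$.

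Take a circuit of fan-in two, with inputs $\mathbf q=(q_0,\dots,q_k)$ and $a_1,\dots,a_k$. Let it output $0$ exactly when the queries are those generated by $q_0$ and the verifier rejects. Build a coupled problem with $\beta=\gamma^3/2$ and one coin for each of the $n$ inputs and gates. The planner has three options:

- She may quit with reward zero.
- She may choose a gate, or the output, and toss the coins involved. She earns $1$ if the gate is violated, or if the output is $0$, respectively.
- She may choose a bit of some $q_i$, $0\le i\le k$. She watches one toss of every other input coin except those of $a_i$, where $a_0$ is empty. She then guesses the toss of the chosen bit, for a reward of $\pm1$.

No coin is tossed twice, and the reward arrives at a time at most $n+2$ that depends only on her first choice.

For a member of the language, draw $\mathbf q$ uniformly, compute the honest answers and the gates, and use the resulting bits as biases. Every option has mean zero under this prior, so the value is zero.

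For a nonmember, suppose that the value is at most $\beta^{n+2}\zeta$, where $\zeta'=n2^{n+1}\zeta<\min\{\delta,1/6\}$. Take the prior given by Proposition 1, and let $\nu$ be the law of one toss of all coins. By the second option, the circuit outputs $0$ on inputs drawn from $\nu$ with probability at most $(n+1)\zeta$. By the third option, changing one query bit at a time,

$$\sum_{a_S}|\nu(\mathbf q,a_S)-\nu(\mathbf q',a_S)|\le n\zeta$$

whenever $\mathbf q$ and $\mathbf q'$ agree on $S\subseteq\{1,\dots,k\}$. Taking $S=\emptyset$ gives $\nu(\mathbf q)\ge2^{-n-1}$. Hence the conditional laws of $a_S$ are within total variation distance $\zeta'$.

Thus $\nu(\cdot\mid0,q_1,\dots,q_k)$ is a $\delta$-no-signaling strategy. For every $q_0$ it is within $\zeta'$ of $\nu(\cdot\mid q_0,q_1,\dots,q_k)$. On the queries generated by $q_0$, answers from the latter law are rejected with probability at most $(n+1)2^{n+1}\zeta\le2\zeta'$. The verifier therefore accepts with probability at least $1-3\zeta'>1/2$, a contradiction.

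The value for a nonmember is consequently at least $2^{-\mathrm{poly}}$. Equation (12) and Proposition 4 transfer this gap to both tasks. □

The second relaxation is the dynamic reading. Here Equation (1) supplies what is needed. Given a stationary policy $\pi$, start with $Z=\mathcal S$ and repeat the following steps until $Z$ is stable:

**E1** While some $s\in Z$ has a reachable set in $\mathbf F(s,\pi(s))$ that misses $Z$, remove $s$.

**E2** Solve, on $Z$,
$$\overline V(s)=r(s,\pi(s))+\gamma\sum_km(k|s,\pi(s))\max_{s'\in k\cap Z}\overline V(s'),$$
and remove every $s$ with $\overline V(s)<V^*(s)$.

The equation in E2 involves only maxima, so it is solved by a linear program of polynomial size. At most $|\mathcal S|$ such programs are needed.

**Theorem 8** *Under the dynamic reading, a stationary policy $\pi$ is maximal, or equivalently E-admissible, if and only if $s_0$ belongs to the final set $Z$. Given $V^*$, this is decidable in polynomial time.*

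**Proof** A prior on dynamic environments is equivalent to a single one: at each history take the posterior mean of the next transition, which lies in the convex set $\mathcal K_s(a)$. By Proposition 1, $\pi$ is therefore maximal exactly when it is optimal in some dynamic environment.

Suppose that $s_0\in Z$. While the planner follows $\pi$, let nature choose the maximizers in E2. From her first deviation on, let nature choose the minimizers in (1). Following $\pi$ from $s\in Z$ earns $\over V(s)$ in the notation $\overline V(s)$ of E2. Deviating there earns at most $V^*(s)\le\overline V(s)$. Hence $\pi$ is optimal.

Conversely, suppose that $\pi$ is optimal in an environment $P$. Let $Z'$ contain the states that it reaches with positive probability. We show that the inclusion $Z'\subseteq Z$ is preserved. At $s\in Z'$, every reachable set of $\pi(s)$ has positive mass and so meets $Z'$. Thus E1 removes no state of $Z'$.

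At a history of positive probability ending in $s$, the continuation value of $\pi$ is at most $\overline V(s)$, because the process stays in $Z$. It is at least $V^*(s)$, since otherwise changing to a minimax policy there would improve $\pi$. Thus E2 removes no state of $Z'$ either, and $s_0$ remains in $Z$. □

## 7 Conclusion

The static and dynamic readings of an MDPST have the same minimax value, but they differ sharply when policies are compared. Under the dynamic reading, maximality of a stationary policy reduces to the minimax equation and linear programming. Under the static reading, a planner can learn the unknown probabilities, and a comparison of two policies can simulate arbitrary polytopic coupling. Maximality, E-admissibility, admissibility and optimality for minimax regret are then undecidable, and approximating minimax regret is EXP-complete for a fixed discount factor.

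The undecidability results concern exact comparisons over an infinite horizon, with no bound on the memory of competing policies. If competitors must be stationary, or if E-admissibility refers to single transition tables instead of priors, the questions are decidable in the theory of the reals. Our construction also uses both probabilistic and nondeterministic actions. Whether maximality is decidable when every action has a single reachable set remains open.
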